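# Maximum Entropy with Memory: Equilibrium, Recurrence and Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Harremoës and Topsøe showed that a model in equilibrium for the *Code Length Game* has a unique optimal code and a maximum entropy attractor. They also showed that, among distributions of finite entropy, the attractors at which entropy can be lost are the hyperbolic ones. We extend this theory from memoryless sources to stationary sources whose memory is a state in a countable set. Their case is that of one state.

For a connected model in equilibrium, with arbitrary constraints, the optimal code is unique if and only if every optimal code is recurrent. This follows from a formula for the least return probability of an optimal code. We determine the strongly connected graphs on which every such model has an attractor. An irreducible source of finite entropy has potential entropy loss if and only if its pressure is infinite at every inverse temperature in $]0,1[$. For a compact, convex, connected model of bounded entropy, the supremum of the entropy losses of its closed, convex, connected submodels equals the supremum of the jumps of the entropy function.

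Finally, for each order of memory, we find all word distributions of finite entropy that belong to an irreducible source with potential entropy loss. A Zipf-type law is required only at order zero. At order one, every power law with exponent above one qualifies. From order two on, every such distribution with infinite support qualifies.

**Keywords:** Maximum Entropy, Code Length Game, Markov source, recurrence, entropy loss, escape of mass, hyperbolic source, Zipf's law.

## 1 Maximum entropy with memory – overview and a generic example

In the Code Length Game of Topsøe [16], one player selects a distribution from a model $\mathcal P$, the other selects a code, and the cost is average code length. For a countable alphabet and a model of bounded entropy, Harremoës and Topsøe [8, Theorems 6.1, 6.2 and 8.4] proved three central facts.

- Equilibrium holds exactly when passing to the convex hull does not raise the maximal entropy.
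- In equilibrium the optimal code is unique, and all entropy maximizing sequences converge to one distribution, the *attractor*.
- A distribution of finite entropy can be an attractor whose entropy falls short of the value of the game exactly when it is *hyperbolic*.

They used the third fact to argue for Zipf's law in natural languages.

Languages have memory, and we ask what becomes of these theorems when the source and the code may depend on a state determined by the past. As an example, let the states be the points of $\mathbb Z^d$, let the letters be the steps between neighbours, and admit all stationary sources. The game has value $\log 2d$. We shall see that the optimal code is unique for $d\le2$ and not for $d\ge3$, and that there is never an attractor. So the statements themselves have to change.

Sections 2 and 3 set up the game. Section 4 treats equilibrium, uniqueness and attractors, with Theorem 4.2 as the main result. Section 5 relates entropy loss to discontinuity of entropy, and its theorem appears to be new even for one state. Section 6 characterizes potential entropy loss, and Section 7 returns to Zipf's law. The three facts above are the one-state cases of Theorem 4.1, Corollary 4.3 and Theorem 6.3(ii).

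Earlier extensions of the game concern other loss functions, cf. Grünwald and Dawid [6], and side information, cf. Farnia and Tse [5]. Shirokov [14, Proposition 2] obtained the quantum form of the hyperbolicity criterion. Attractors are generalized I-projections, cf. Csiszár [1], and projections of Markov sources on finite alphabets were studied by Csiszár, Cover and Choi [2].

For countably many states, the closest work concerns maximization of entropy, or of entropy plus a potential, over *all* stationary measures on a graph. There the recurrence classification is due to Vere-Jones [18], Gurevich [7] and Sarig [12], see also Ruette [11]. Escape of mass was analysed by Iommi, Todd and Velozo [9] and by Velozo [17]. Here the constraints are arbitrary, so no potential is given in advance, and the game has to produce one. Further debts are noted where they occur.

## 2 Information theoretical preliminaries

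Let $\mathbb V$ be a countable set of *states* and $\mathbb A$ a non-empty countable set of *letters*. The letter $a$ leads from the state $s(a)$ to the state $t(a)$. This defines a directed graph, in which loops and infinitely many parallel letters are allowed. Put $\mathbb A_v=\{a\mid s(a)=v\}$.

For a finite measure $P$ on $\mathbb A$ write $P[v]=P(\mathbb A_v)$. When $P[v]>0$, write $P(\cdot|v)$ for the conditional distribution on $\mathbb A_v$. We call $P$ a *flow* if
$$P[v]=\sum_{t(a)=v}P(a)\,;\quad v\in\mathbb V. \tag{2.1}$$
A *source* is a flow of mass one. It determines a stationary Markov chain. A source is *irreducible* if the letters it charges, together with their states, form a strongly connected graph. With one state, every distribution on $\mathbb A$ is an irreducible source.

Topological notions for sources refer to total variation $\|\cdot\|$. We say that $P_n\to P$ *locally* if $P_n(a)\to P(a)$ and $P_n[v]\to P[v]$ for all $a$ and $v$. A local limit of sources may have mass less than one.

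A *code* is a map $\kappa:\mathbb A\to[0,\infty]$ which satisfies Kraft's inequality at each state:
$$K_v(\kappa)=\sum_{a\in\mathbb A_v}e^{-\kappa_a}\le1 .$$
It is *compact* if equality holds at each state. The set of all codes is convex, and it is compact under pointwise convergence. The code *adapted* to $P$ is given by $\kappa_a=-\log P(a|s(a))$ if $P(a)>0$, and by $\kappa_a=\infty$ otherwise. *Cost*, *entropy* and *redundancy* are
$$\langle\kappa,P\rangle=\sum_a\kappa_aP(a),\qquad H(P)=\sum_aP(a)\log\frac{P[s(a)]}{P(a)},$$
$$D(P\|\kappa)=\sum_vP[v]\sum_{a\in\mathbb A_v}P(a|v)\log\frac{P(a|v)}{e^{-\kappa_a}} .$$
All three are non-negative, homogeneous of degree one and lower semi-continuous in $P$. The inner sum in $D$ is at least $-\log K_v(\kappa)$. Summing the usual *linking identity* over the states gives
$$\langle\kappa,P\rangle=H(P)+D(P\|\kappa). \tag{2.2}$$
Hence $H(P)=\min_\kappa\langle\kappa,P\rangle$ is concave, and $D(\cdot\|\kappa)$ is convex on the sources of finite cost.

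For a path $w$, let $|w|$ be its number of letters, $\kappa(w)$ the sum of their code lengths, and $1_w$ the measure which counts them. If $w$ is closed, $1_w$ is a flow. A *cycle* is a closed path whose letters start at distinct states. The following fact is classical.

**Lemma 2.1.** *Every flow is a countable sum of non-negative multiples of flows $1_c$, with $c$ a cycle.*

*Proof.* Enumerate the cycles and subtract in turn the largest possible multiple of each. The remainder $R$ is a flow whose support contains no cycle. Suppose $R(a)>0$. Let $U$ consist of $t(a)$ and the states reachable from it within the support of $R$. Then $s(a)\notin U$, so positive mass enters $U$ and none leaves. As $R$ is finite, this contradicts (2.1) summed over $U$. □

A code defines a Markov chain which at $v$ follows $a\in\mathbb A_v$ with probability $e^{-\kappa_a}$ and is killed with probability $1-K_v(\kappa)$. Let $F_v(\kappa)$ be the probability that this chain returns to $v$ when started there. Clearly $F_v(\kappa)\le K_v(\kappa)$.

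Suppose that the graph is strongly connected and that $\kappa$ is finite everywhere. We use the following standard facts, cf. [13, Chapter 5]. If $F_v(\kappa)=1$ for one state, the same holds for all states, and $\kappa$ is called *recurrent*. The chain then has a positive invariant measure $m$. Every $m':\mathbb V\to[0,\infty]$ which is finite somewhere and satisfies
$$\sum_{t(a)=y}m'_{s(a)}e^{-\kappa_a}\le m'_y\,;\quad y\in\mathbb V \tag{2.3}$$
is a multiple of $m$. If $m$ has finite mass, $\kappa$ is *positive recurrent*. With $m$ normalized, $P(a)=m_{s(a)}e^{-\kappa_a}$ is then the *matching source*. Conversely, the code adapted to an irreducible source is positive recurrent on the graph of that source.

**Lemma 2.2.** *If $P$ is a source with $H(P)<\infty$ and $P[v]>0$, then every code satisfies*
$$D(P\|\kappa)\ge -P[v]\log F_v(\kappa).$$

*Proof.* We use a bounded version of Doob's transform. Let $u(x)$ be the probability of reaching $v$ from $x$, with $u(v)=1$. The sum $\sum_{a\in\mathbb A_x}e^{-\kappa_a}u(t(a))$ equals $u(x)$ for $x\ne v$, and equals $F_v(\kappa)$ for $x=v$. For $\varepsilon>0$ put
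$$f=\log(u+\varepsilon),\qquad \kappa'_a=\kappa_a+f(s(a))-f(t(a)).$$
Then $\kappa'$ is a code, and $K_v(\kappa')\le(F_v(\kappa)+\varepsilon)/(1+\varepsilon)$. Since $f$ is bounded, (2.1) gives $\langle\kappa',P\rangle=\langle\kappa,P\rangle$. By (2.2),
$$D(P\|\kappa)=D(P\|\kappa')\ge-P[v]\log K_v(\kappa').$$
Now let $\varepsilon\to0$. □

**Lemma 2.3.** *Let $\kappa$ be an everywhere finite code. Let $M_n$ be flows with $D(M_n\|\kappa)\to0$ and $M_n[x]\to m'_x\in[0,\infty]$ for all $x$. Then $M_n(a)\to m'_{s(a)}e^{-\kappa_a}$ for all $a$, and (2.3) holds.*

*Proof.* Let $x=s(a)$. If $m'_x=0$, the first claim is clear. Otherwise the inner sum at $x$ in $D(M_n\|\kappa)$ tends to zero. Pinsker's inequality, with a dummy letter carrying any missing Kraft mass, then gives $M_n(a|x)\to e^{-\kappa_a}$. Fatou's lemma applied to (2.1) gives (2.3). □

## 3 The Code Length Game with memory

A *model* is a non-empty set $\mathcal P$ of sources. Following the terminology of [8], put
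$$H_{\max}(\mathcal P)=\sup_{P\in\mathcal P}H(P),\quad R(\kappa|\mathcal P)=\sup_{P\in\mathcal P}\langle\kappa,P\rangle,\quad R_{\min}(\mathcal P)=\inf_\kappa R(\kappa|\mathcal P).$$
The model is in *equilibrium*, with *value* $h$, if $H_{\max}(\mathcal P)=R_{\min}(\mathcal P)=h<\infty$. A code is *optimal* if it attains $R_{\min}(\mathcal P)$. A sequence in $\mathcal P$ is *asymptotically optimal* if its entropies tend to $H_{\max}(\mathcal P)$.

A source $P^*$ with adapted code $\kappa^*$ is the *attractor* of $\mathcal P$ if every asymptotically optimal sequence satisfies
$$\|P_n-P^*\|\to0\quad\text{and}\quad D(P_n\|\kappa^*)\to0 .$$
With one state the second condition implies the first, so this is the notion used in [8]. The *entropy loss* of a model in equilibrium with attractor $P^*$ is $h-H(P^*)$. It is non-negative by lower semi-continuity.

A model is *connected* if the letters charged by its members, together with their states, form a strongly connected graph. For a connected model we delete all other letters and states, and uniqueness of codes refers to the graph that remains. Some assumption of this kind is needed: on two disjoint loops all sources have entropy zero, and the model of all sources has no attractor.

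The next lemma is a minimax statement of Ky Fan's type [4]. We give the proof because costs may be infinite.

**Lemma 3.1.** *Let $\mathcal C$ be a convex model, and let $c:\mathcal C\to\mathbb R$ be affine with $H\le c$ on $\mathcal C$. Then some code satisfies $\langle\kappa,P\rangle\le c(P)$ for all $P\in\mathcal C$.*

*Proof.* The codes form a compact set, and cost is lower semi-continuous in $\kappa$. It therefore suffices, given $P_1,\dots,P_r\in\mathcal C$ and $\varepsilon>0$, to show that $(\varepsilon,\dots,\varepsilon)$ belongs to
$$Y=\{y\in\mathbb R^r\mid\text{some code has }\langle\kappa,P_j\rangle-c(P_j)\le y_j\text{ for all }j\}.$$
This set is convex and closed under increase of coordinates. It is non-empty, since the code $\kappa^0$ adapted to the average of the $P_j$ has finite cost against each of them.

If $(\varepsilon,\dots,\varepsilon)\notin Y$, separate $Y$ from the open set $\{y\mid y_j<\varepsilon\text{ for all }j\}$. This gives a probability vector $\alpha$ with $\alpha\cdot y\ge\varepsilon$ on $Y$. Let $\kappa^1$ be adapted to $P=\sum\alpha_jP_j$, and for $0<\eta<1$ define $\kappa$ by $e^{-\kappa}=(1-\eta)e^{-\kappa^1}+\eta e^{-\kappa^0}$. All costs $\langle\kappa,P_j\rangle$ are finite, so
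$$\varepsilon\le\langle\kappa,P\rangle-c(P)\le H(P)-c(P)-\log(1-\eta)\le-\log(1-\eta).$$
This is false for small $\eta$. □

## 4 Models in equilibrium

The criterion for equilibrium carries over unchanged.

**Theorem 4.1 (conditions for equilibrium).** *Every model has an optimal code, and $R_{\min}(\mathcal P)=H_{\max}(\operatorname{co}\mathcal P)$. Thus $\mathcal P$ is in equilibrium if and only if $H_{\max}(\operatorname{co}\mathcal P)=H_{\max}(\mathcal P)<\infty$.*

*Proof.* Every code satisfies $R(\kappa|\mathcal P)=R(\kappa|\operatorname{co}\mathcal P)\ge H_{\max}(\operatorname{co}\mathcal P)$. If the last number is finite, apply Lemma 3.1 with $c$ equal to that constant. □

Uniqueness depends on how much entropy must be given up in order to visit a state. For a connected model in equilibrium with value $h$, put
$$\sigma_v=\inf\Big\{\frac{h-H(P)}{P[v]}\ \Big|\ P\in\operatorname{co}\mathcal P,\ P[v]>0\Big\}\in[0,\infty[\,. \tag{4.4}$$

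**Theorem 4.2 (uniqueness and recurrence).** *Let $\mathcal P$ be a connected model in equilibrium with value $h$.*

*(i) For each state $v$, with minima taken over the optimal codes,*
$$\min F_v(\kappa)=\min K_v(\kappa)=e^{-\sigma_v}. \tag{4.5}$$

*(ii) The following conditions are equivalent:*

- *(a) the optimal code is unique;*
- *(b) every optimal code is compact;*
- *(c) every optimal code is recurrent;*
- *(d) $\sigma_v=0$ for some, equivalently every, state $v$.*

*(iii) Suppose these conditions hold. Let $\kappa^*$ be the optimal code and $m$ its invariant measure. If $P_n\in\operatorname{co}\mathcal P$ and $(h-H(P_n))/P_n[v]\to0$, then for all $x$ and $a$,*
$$\frac{P_n[x]}{P_n[v]}\to\frac{m_x}{m_v},\qquad\frac{P_n(a)}{P_n[v]}\to\frac{m_{s(a)}}{m_v}e^{-\kappa^*_a}.$$

*(iv) Suppose the optimal code is unique and positive recurrent, with matching source $P^*$. Then every asymptotically optimal sequence has a subsequence converging locally to $\lambda P^*$ for some $\lambda\in[0,1]$. In all other cases, every asymptotically optimal sequence converges locally to $0$.*

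*Proof.* Every letter is charged by some member of $\mathcal P$, so optimal codes are finite everywhere. For an optimal code $\kappa$, the linking identity gives
$$H(P)+D(P\|\kappa)\le h\,;\quad P\in\operatorname{co}\mathcal P. \tag{4.6}$$

(i): By (4.6) and Lemma 2.2, every optimal code satisfies $e^{-\sigma_v}\le F_v(\kappa)\le K_v(\kappa)$. By (4.4), Lemma 3.1 applies to $\operatorname{co}\mathcal P$ with $c(P)=h-\sigma_vP[v]$. Take the code it provides, and add $\sigma_v$ to the lengths of all letters in $\mathbb A_v$. The result is an optimal code with $K_v\le e^{-\sigma_v}$.

(ii): By (i), each of (b) and (c) says that all $\sigma_v$ vanish. Also by (i), the vanishing of a single $\sigma_v$ implies (c).

If an optimal code has $K_v<1$, shortening the letters in $\mathbb A_v$ by $-\log K_v$ gives a second optimal code. Thus (a) implies (b). The average of two distinct optimal codes is optimal, and it is not compact, by strict convexity of the exponential function. Thus (b) implies (a).

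(iii): By (4.6), the flows $M_n=P_n/P_n[v]$ satisfy $D(M_n\|\kappa^*)\to0$. Consider any subsequence along which all $M_n[x]$ converge in $[0,\infty]$. By Lemma 2.3 the limit satisfies (2.3). It equals $1$ at $v$, so it is $m/m_v$. This proves the first limit, and Lemma 2.3 gives the second.

(iv): Given an asymptotically optimal sequence, pass to a subsequence with $P_n[x]\to m'_x$ for all $x$. Then $\sum_x m'_x\le1$. If $m'=0$, the subsequence tends locally to $0$.

If $m'_v>0$ for some $v$, then $(h-H(P_n))/P_n[v]\to0$, so $\sigma_v=0$ and the optimal code is unique. By (iii), $m'$ is a positive multiple of $m$. Hence the code is positive recurrent, and $P_n\to\lambda P^*$ locally with $\lambda=\sum_x m'_x$. Both assertions follow. □

**Corollary 4.3 (attractors).** *A connected model in equilibrium with value $h$ has an attractor if and only if the state distributions $P_n[\cdot]$ are tight along every asymptotically optimal sequence. In that case the optimal code $\kappa^*$ is unique, the attractor is its matching source $P^*$, and*
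$$H(P)+D(P\|\kappa^*)\le h,\qquad h+D(P^*\|\kappa)\le R(\kappa|\mathcal P)$$
*for every $P\in\overline{\operatorname{co}}\,\mathcal P$ and every code $\kappa$.*

*Proof.* Convergence in total variation implies tightness. Conversely, tightness forces the first case of Theorem 4.2(iv), with $\lambda=1$ along every locally convergent subsequence. Scheffé's lemma gives $\|P_n-P^*\|\to0$, and (4.6) gives $D(P_n\|\kappa^*)\to0$.

The first inequality is (4.6), extended by lower semi-continuity. For the second, pass to the limit in $H(P_n)+D(P_n\|\kappa)\le R(\kappa|\mathcal P)$, again using lower semi-continuity. □

We can now justify the example of Section 1. The constant code $\log2d$ has risk $\log2d$. The uniform distributions on the steps inside large boxes are sources whose entropies tend to $\log2d$, so this is the value and the constant code is optimal.

Testing any optimal code against $1_w/|w|$ gives $\kappa(w)\le|w|\log2d$ for each closed path $w$. Summing over the paths of first return shows that the minimum in (4.5) is the return probability of simple random walk. By Pólya's theorem, the optimal code is unique exactly for $d\le2$. The walk is never positive recurrent, so there is no attractor.

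We next determine the graphs on which an attractor always exists. The condition is Cyr's *finite uniform Rome*, which in [3] governs the existence of transient potentials. See also [17, Section 4] on measures that converge to zero.

**Theorem 4.4 (graphs with attractors).** *For a strongly connected graph, the following conditions are equivalent:*

*(i) every connected model in equilibrium has an attractor;*

*(ii) there are a finite set $W\subseteq\mathbb V$ and an integer $N$ such that every path of $N$ letters contains a letter starting in $W$.*

*Proof.* (ii) ⇒ (i): Condition (ii) passes to the graph of the model. Let $(P_n)$ be asymptotically optimal and locally convergent, and let $X_0,X_1,\dots$ be the states of the stationary chain of $P_n$. Splitting according to the last visit to $W$ among $X_0,\dots,X_{N-1}$, and using stationarity, we get
$$1=\sum_{x\in W}P_n[x]\sum_{j=0}^{N-1}\Pr\nolimits_n(X_1,\dots,X_j\notin W\mid X_0=x). \tag{4.7}$$
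Thus $W$ has mass at least $1/N$, and by Theorem 4.2(iv) the limit is $\lambda P^*$ with $\lambda>0$.

The transition probabilities therefore converge to those of $P^*$. By Scheffé's lemma, so do the conditional probabilities in (4.7). Since (4.7) also holds for $P^*$, its limit reads $1=\lambda$. Corollary 4.3 now applies.

(i) ⇒ (ii): Assume that (ii) fails. We first claim that for every finite non-empty $W$ there are cycles in which an arbitrarily small fraction of the letters start in $W$.

Let $L$ bound the lengths of shortest paths between states of $W$. Take a path of $N$ letters, none starting in $W$. Precede it by a shortest path from $W$, follow it by a shortest path to $W$, and close it with at most $L$ letters. At most $L+1$ letters of this closed path start in $W$. Hence one of the cycles into which it splits has a fraction at most $(L+1)/N$ of such letters. This proves the claim.

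We now choose cycles $c_1,c_2,\dots$ recursively. Those of odd index are chosen to cover all letters, and those of even index are specified below. Put
$$\omega_0=1,\qquad\omega_j=\frac{\omega_{j-1}}{(2^j|c_j|)^2},\qquad M=\sum_{j\ge1}\omega_j1_{c_j}.$$
The flow $M$ has mass at most one. Let $P^*$ be its normalization and $\kappa^*$ the adapted code. On $c_j$ we have $\kappa^*\le\log(1/\omega_j)$, so
$$H(M)\le\sum_j|c_j|\,\omega_j\log\frac1{\omega_j}\le\sum_j|c_j|\sqrt{\omega_j}<\infty .$$
Moreover $H(P^*)>0$, because the graph is not a single cycle.

For even $j$, let $W_j$ be the set of states of $c_1,\dots,c_{j-1}$, and let $f_j$ be the fraction of letters of $c_j$ that start in $W_j$. Every other letter $a$ of $c_j$ has $M[s(a)]\le\sum_{i\ge j}\omega_i\le(1+4^{-j})\omega_j$. Therefore the source $C_j=1_{c_j}/|c_j|$ satisfies
$$\langle\kappa^*,C_j\rangle\le4^{-j}+f_j\log(1/\omega_j).$$
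If $f_j>0$, then $|c_j|\le|W_j|/f_j$. Thus $\log(1/\omega_j)\le A_j+2\log(1/f_j)$, where $A_j$ depends only on earlier choices. By the claim, we can choose $c_j$ so that both $f_j$ and $f_j\log(1/\omega_j)$ are below $1/j$. Along even indices, $C_j\to0$ locally and $\langle\kappa^*,C_j\rangle\to0$.

Consider the model $\{P\mid\langle\kappa^*,P\rangle\le H(P^*)/2\}$. For large even $j$ it contains the mixture of $P^*$ and $C_j$ whose cost is exactly $H(P^*)/2$. These mixtures charge every letter, and their redundancies tend to zero by convexity. So the model is connected and in equilibrium, and the mixtures are asymptotically optimal. They converge locally to $P^*/2$, so there is no attractor. □

## 5 Entropy-continuous models

The following construction adapts the maximal models of [8, Section 8].

**Lemma 5.1.** *Let $P^*$ be an irreducible source with adapted code $\kappa^*$, and let $H(P^*)\le h<\infty$. Let $\mathcal C$ be a convex model which contains $P^*$ and sources $Q_n$ of finite cost $x_n=\langle\kappa^*,Q_n\rangle$, with $D(Q_n\|\kappa^*)\to0$ and $\liminf x_n\ge h$. Then*
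$$\mathcal C_h=\{P\in\mathcal C\mid\langle\kappa^*,P\rangle\le h\}$$
*is connected and in equilibrium with value $h$, and $\kappa^*$ is optimal. If $\mathcal C$ is tight, $P^*$ is the attractor of $\mathcal C_h$.*

*Proof.* The model contains $P^*$ and is carried by the graph of $P^*$, so it is connected. Put $\theta_n=1$ if $x_n\le h$, and $\theta_n=(h-H(P^*))/(x_n-H(P^*))$ otherwise. The source
$$P_n=(1-\theta_n)P^*+\theta_nQ_n \tag{5.8}$$
has cost $\min(x_n,h)$, and its redundancy tends to zero by convexity. Hence $H(P_n)\to h$. Since $R(\kappa^*|\mathcal C_h)\le h$, the model is in equilibrium with value $h$ and $\kappa^*$ is optimal. The last assertion follows from Corollary 4.3. □

Entropy loss is a discontinuity of $H$ at one special point, the attractor. We show that on a compact, convex, connected model, a discontinuity anywhere produces a submodel with nearly the same amount of loss. Put
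$$J(\mathcal C)=\sup\Big\{\limsup_nH(P_n)-H(P)\ \Big|\ P_n,P\in\mathcal C,\ \|P_n-P\|\to0\Big\}.$$

**Theorem 5.2 (discontinuity and loss).** *Let $\mathcal C$ be a compact, convex, connected model with $H_{\max}(\mathcal C)<\infty$. Its closed, convex, connected submodels have entropy loss at most $J(\mathcal C)$, and every $\delta$ with $0\le\delta<J(\mathcal C)$ is the loss of one of them. In particular, $H$ is continuous on $\mathcal C$ if and only if it attains its maximum on each of these submodels.*

*Proof.* By Theorem 4.1 and Corollary 4.3, each such submodel is in equilibrium and has an attractor, which it contains. This gives the upper bound. It also shows that the maximum is attained exactly when the loss is zero.

Let $0\le\delta<J(\mathcal C)$. Choose $P_n,P\in\mathcal C$ with $\|P_n-P\|\le4^{-n}$ and $H(P_n)-H(P)\to\delta'>\delta$. As $\mathcal C$ is closed under countable mixtures, some $T_0\in\mathcal C$ charges all letters. Choose $\eta\in\,]0,1[$ with $(1-\eta)\delta'>\delta$, and put
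$$T=\tfrac12T_0+\sum_{n\ge1}2^{-n-1}P_n,\qquad P^*=(1-\eta)P+\eta T,\qquad Q_n=(1-\eta)P_n+\eta T .$$
The source $P^*$ is irreducible. Let $\kappa^*$ be its adapted code. Each of $P$, $P_n$ and $Q_n$ is bounded by a multiple of $P^*$, and so has finite cost.

We have $|Q_n-P^*|\le2^{n+1}\eta^{-1}P^*$ pointwise. The chain rule for divergence and the inequality $\log x\le x-1$ give
$$D(Q_n\|\kappa^*)\le\sum_aQ_n(a)\log\frac{Q_n(a)}{P^*(a)}\le\sum_a\frac{(Q_n(a)-P^*(a))^2}{P^*(a)}\le\frac{2^{n+1}}{\eta}\,4^{-n}\to0 .$$
By the linking identity,
$$\langle\kappa^*,Q_n\rangle-H(P^*)=(1-\eta)\big(H(P_n)-H(P)+D(P_n\|\kappa^*)-D(P\|\kappa^*)\big).$$
Since $D$ is lower semi-continuous, the lower limit of this expression is at least $(1-\eta)\delta'>\delta$. Lemma 5.1 with $h=H(P^*)+\delta$ gives the required submodel, which is closed because cost is lower semi-continuous.

Finally, $H$ is lower semi-continuous, so it is continuous on $\mathcal C$ exactly when $J(\mathcal C)=0$. □

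With one state, the theorem applies to every closed convex model of bounded entropy. Such a model is connected. It is also tight, since it has bounded cost against an optimal code, and Kraft's inequality leaves only finitely many letters below any given length. A continuity criterion of a different kind for this case is given in [15, Proposition 1].

## 6 Loss of entropy

Throughout this section, $P^*$ is an irreducible source of finite entropy $H^*$, its adapted code is $\kappa^*$, and we work on its graph. All sources of finite cost live on that graph. We say that $P^*$ has *potential entropy loss* if it is the attractor of a model in equilibrium with value greater than $H^*$.

Fix a state $v$. For $\beta>0$, define the *partition function* and the *pressure* by
$$Z_n(\beta)=\sum_we^{-\beta\kappa^*(w)},\qquad\Lambda(\beta)=\limsup_{n\to\infty}\frac1n\log Z_n(\beta),$$
where $w$ runs over the closed paths of $n$ letters starting at $v$. The appendix proves the variational formula
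$$\Lambda(\beta)=\sup\{H(P)-\beta\langle\kappa^*,P\rangle\mid P\text{ a source of finite cost}\}. \tag{6.9}$$
In particular, $\Lambda$ does not depend on $v$, and $\Lambda(\beta)\ge(1-\beta)H^*$. The quotient $\Lambda(\beta)/(1-\beta)$ is a Rényi entropy rate computed along closed paths. Put
$$\widehat H=\inf_{0<\beta<1}\frac{\Lambda(\beta)}{1-\beta}\in[H^*,\infty].$$
We call $P^*$ *hyperbolic* if $\widehat H=\infty$. With one state, $\Lambda(\beta)=\log\sum_aP^*(a)^\beta$, and the definition agrees with that of [8], cf. (8.37) and (A.45) there.

The first lemma is an instance of convex duality between pressure and entropy.

**Lemma 6.1.** *If $h$ is finite and $H^*\le h\le\widehat H$, there are sources $Q_n$ with $\langle\kappa^*,Q_n\rangle\to h$ and $D(Q_n\|\kappa^*)\to0$.*

*Proof.* Let $\Gamma\subseteq\mathbb R^2$ consist of the points $(x,y)$ such that $x=\langle\kappa^*,P\rangle$ and $y\ge D(P\|\kappa^*)$ for some source $P$. This set is convex. If $(h,0)$ is not in its closure, there are $b,c\in\mathbb R$ and $\eta>0$ with $b(x-h)+cy\ge\eta$ on $\Gamma$. Since $y\ge0$, we may increase $c$ so that $c>|b|$.

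Put $\beta=1+b/c>0$. Then (2.2) and (6.9) give $\Lambda(\beta)\le(1-\beta)h-\eta/c$. For $\beta<1$ this contradicts $h\le\widehat H$. For $\beta\ge1$ it contradicts $\Lambda(\beta)\ge(1-\beta)H^*\ge(1-\beta)h$. □

The next lemma is a version of the escape of mass inequalities in [9, Theorem 1.1] and [17, Theorem 1.3]. In our setting it has a short direct proof.

**Lemma 6.2.** *Assume $\widehat H<\infty$. Let $P_n$ be sources with $D(P_n\|\kappa^*)\to0$, $H(P_n)\to h<\infty$, and $P_n\to\lambda P^*$ locally. Then $h\le\lambda H^*+(1-\lambda)\widehat H$.*

*Proof.* Let $\varepsilon>0$. Decompose $\lambda P^*$ by Lemma 2.1, take a long finite partial sum, and shrink it slightly. This gives a finitely supported flow $S$, strictly below $\lambda P^*$ on its support, such that $T=\lambda P^*-S$ has mass and cost less than $\varepsilon$. If $\lambda=0$, take $S=0$.

For large $n$, $R_n=P_n-S$ is a flow of mass at most $1-\lambda+\varepsilon$, and
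$$\lim_n\langle\kappa^*,R_n\rangle\le h-\lambda H^*+\varepsilon .$$

Put $\varphi(x)=-x\log x$. A state $y$ contributes $\sum_{a\in\mathbb A_y}\varphi(P(a))-\varphi(P[y])$ to $H(P)$. Subtracting $S$ changes only a fixed finite set of these values of $\varphi$. Local convergence therefore gives $H(P_n)-H(R_n)\to\lambda H^*-H(T)$, and so $\lim H(R_n)\ge h-\lambda H^*$.

Take $\beta\in\,]0,1[$ with $\Lambda(\beta)<\infty$, and note that $\Lambda(\beta)\ge0$. By homogeneity, (6.9) applied to $R_n$ yields
$$(1-\beta)(h-\lambda H^*)-\varepsilon\le(1-\lambda+\varepsilon)\Lambda(\beta).$$
Let $\varepsilon\to0$, divide by $1-\beta$, and take the infimum over $\beta$. □

**Theorem 6.3 (entropy loss).** *Let $P^*$ be an irreducible source of finite entropy $H^*$, and let $H^*\le h<\infty$.*

*(i) There is a model in equilibrium with value $h$ for which $\kappa^*$ is optimal if and only if $h\le\widehat H$.*

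*(ii) $P^*$ has potential entropy loss if and only if it is hyperbolic. In that case, for each $h$ as above, it is the attractor of a compact, convex, connected model of value $h$ defined by two moment inequalities.*

*(iii) Suppose $\widehat H<\infty$. If a model as in (i) has an asymptotically optimal sequence converging locally to $\lambda P^*$, then*
$$h-H^*\le(1-\lambda)(\widehat H-H^*). \tag{6.10}$$
*If moreover $\widehat H>H^*$, then for every $\lambda\in[0,1]$ there are such a model and such a sequence with equality.*

*Proof.* (i): In such a model, both entropy and cost tend to $h$ along an asymptotically optimal sequence. By (6.9), $\Lambda(\beta)\ge(1-\beta)h$, so $h\le\widehat H$. The converse follows from Lemmas 6.1 and 5.1, with $\mathcal C$ the set of all sources.

(ii): If $P^*$ is not hyperbolic, Lemma 6.2 with $\lambda=1$ excludes entropy loss.

If $P^*$ is hyperbolic, Lemma 6.1 provides sources $R_n$ whose costs are finite, exceed $h$ and tend to infinity, while $D(R_n\|\kappa^*)\to0$. Let $Q_n$ be the mixture of $P^*$ and $R_n$ with cost $h$. The weight of $R_n$ tends to zero, so $\|Q_n-P^*\|\to0$. Also $D(Q_n\|\kappa^*)\to0$, by convexity.

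Choose finite sets $E_j$ increasing to $\mathbb A$ whose complements have mass at most $2^{-j}$ under $P^*$ and under every $Q_n$. Put
$$g=\sum_{j\ge1}1_{\mathbb A\setminus E_j},\qquad\mathcal C=\{P\mid\langle g,P\rangle\le1\}.$$
This model is closed and convex, and it contains $P^*$ and all $Q_n$. It is tight, since $g\ge j$ outside $E_j$. By Lemma 5.1, $\mathcal C_h$ has the required properties.

(iii): The inequality is Lemma 6.2. For equality, take $Q_n$ from Lemma 6.1 with costs tending to $\widehat H$. By Lemma 2.3 and recurrence of $\kappa^*$, a subsequence converges locally to a multiple of $P^*$. Since $\widehat H>H^*$, Lemma 6.2 shows that this multiple is zero.

Apply Lemma 5.1 to this subsequence, with $\mathcal C$ the set of all sources and $h=\lambda H^*+(1-\lambda)\widehat H$. In (5.8) we have $\theta_n\to1-\lambda$, so $P_n\to\lambda P^*$ locally. □

**Remark.** With one state, $\widehat H$ is either $H^*$ or $\infty$. With memory the intermediate case occurs. Take the states $0,1,2,\dots$. From $0$, go to $n\ge1$ with probability $2^{-n}$. At $n$, return to $0$ with probability $1/(n+1)$, and otherwise choose uniformly among $N$ loops.

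An excursion from $0$ has mean length $4$ and contains on average $2$ loops. Hence $H^*=A+\frac12\log N$, with $A$ finite and independent of $N$. The uniform distribution on the loops at $n$ has entropy $\log N$ and redundancy $\log(1+1/n)$, so $\widehat H\ge\log N$. For each $\beta>0$, the sums $\sum_{a\in\mathbb A_x}e^{-\beta\kappa^*_a}$ are bounded in $x$, so $\widehat H<\infty$. Thus $H^*<\widehat H<\infty$ for large $N$. The value of the game can then exceed $H^*$, but by (6.10) only if mass escapes.

## 7 Zipf's law

Let $\pi$ be a strictly positive distribution of finite entropy on a countable set $\mathbb B$ of *words*. A source of *order $k$* is a source on the graph with states $\mathbb B^k$ and letters $\mathbb B^{k+1}$, where a letter leads from its first $k$ words to its last $k$ words. It has *frequencies* $\pi$ if its one-word marginal is $\pi$. Its entropy is then at most that of $\pi$. Group the words by frequency:
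$$B_j=\{x\in\mathbb B\mid e^{-j-1}<\pi_x\le e^{-j}\}\,;\quad j\ge0 .$$

**Theorem 7.1 (frequencies compatible with entropy loss).** *For $\pi$ as above, there is an irreducible source of order $k$ with frequencies $\pi$ and with potential entropy loss if and only if*

- *$\pi$ is hyperbolic, when $k=0$;*
- *$\sup_j\#B_j=\infty$, when $k=1$;*
- *$\mathbb B$ is infinite, when $k\ge2$.*

*When $k\ge1$ and the condition holds, then for any $0<\varepsilon<1$ the source can be chosen so that each word $z$ has probability at least $(1-\varepsilon)\pi_z$ in every state.*

*Proof.* By Theorem 6.3(ii), we must decide when a hyperbolic source exists. The case $k=0$ is immediate. We use the following test: by (6.9), $P^*$ is hyperbolic if there are sources $R_n$ whose entropies are finite and unbounded while $D(R_n\|\kappa^*)$ stays bounded.

*Order one, necessity.* Suppose $\#B_j\le N$ for all $j$, and put $\ell_x=-\log\pi_x$. Any source with frequencies $\pi$ has $P^*(x,y)\le\pi_y$, and hence $\kappa^*_{(x,y)}\ge\max(0,\ell_y-\ell_x)$. Along a closed path $w$ the increases and decreases of $\ell$ balance, so
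$$\kappa^*(w)\ge\tfrac12\sum_{(x,y)\text{ in }w}|\ell_y-\ell_x| .$$
Fix $\beta>0$ and define $r$ by $e^r=N\big(1+2/(1-e^{-\beta/2})\big)$. Summing over the groups $B_j$ gives
$$\sum_ye^{-\beta|\ell_y-\ell_x|/2}\le e^r\,;\quad x\in\mathbb B .$$
Therefore $Z_n(\beta)\le e^{rn}$, and the source is not hyperbolic.

*Order one, sufficiency.* Let $B(x)$ be the group containing $x$, and use the transition probabilities
$$q(y|x)=(1-\varepsilon)\pi_y+\varepsilon\,\frac{\pi_y}{\pi(B(x))}\,1_{B(x)}(y).$$
They are positive and leave $\pi$ invariant. If $\#B_j=N\ge1$, then $q(y|x)\ge\varepsilon/(eN)$ for $x,y\in B_j$. The uniform distribution on $B_j\times B_j$ is thus a source with entropy $\log N$ and redundancy at most $\log(e/\varepsilon)$. The test applies.

*Order at least two.* If $\mathbb B$ is finite, then $Z_n(\beta)\le(\#\mathbb B)^n$ and no source is hyperbolic. So let $\mathbb B=\mathbb N$, with $\pi_1\ge\pi_2\ge\cdots$. Choose a strictly increasing sequence $M_n>n$ with $\pi_{M_n}\le2^{-n}\pi_n$.

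For each $n$ and each $b\le n$, put mass $\pi_{M_n}/(2n)$ on both $(M_n,b)$ and $(b,M_n)$. The resulting symmetric measure has row sum at $x$ at most
$$\frac{\pi_x}2+\sum_{n\ge x}\frac{\pi_{M_n}}{2n}\le\pi_x .$$
Add mass on the diagonal to make the row sums equal to $\pi_x$, and normalize the rows. This gives a stochastic matrix $L$ with $\pi L=\pi$ and $L(b|M_n)\ge1/(2n)$ for $b\le n$.

Now use a mixture of lags, in the manner of Raftery [10]:
$$q(z|x,y)=(1-\varepsilon)\pi_z+\tfrac\varepsilon2\,1_{\{z=x\}}+\tfrac\varepsilon2\,L(z|y).$$
The chain on pairs is irreducible, and its two-step transition probabilities dominate $(1-\varepsilon)^2\pi\otimes\pi$. Hence it has a stationary distribution. The one-word marginal $\mu$ satisfies
$$\mu=(1-\varepsilon)\pi+\tfrac\varepsilon2\mu+\tfrac\varepsilon2\mu L .$$
The same equation holds for $\pi$, so $\|\mu-\pi\|\le\varepsilon\|\mu-\pi\|$ and $\mu=\pi$.

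Let $R_n$ give mass $1/(2n)$ to each triple $(M_n,b,M_n)$ and mass $1/(2n^2)$ to each triple $(b,M_n,c)$, where $b,c\le n$. This is the source which alternates the word $M_n$ with independent uniform choices from $\{1,\dots,n\}$. Its entropy is $\frac12\log n$, and its cost is at most $\frac12\log(2/\varepsilon)+\frac12\log(4n/\varepsilon)$. Its redundancy is therefore at most $\frac12\log(8/\varepsilon^2)$, and the test applies.

For $k>2$, take the distributions of $k+1$ consecutive words of the same second-order chains. Entropies and costs are unchanged. □

For example, the frequencies $\pi_i\propto i^{-\alpha}$ with $\alpha>1$, and also $\pi_i\propto e^{-\sqrt i}$, permit entropy loss at order one but not at order zero. Geometric frequencies permit it at order two but not at order one.

In [8, Section 9], entropy loss is read as a kind of stability: the information rate of a language can be raised while its statistics hardly change. In the memoryless theory this forces hyperbolic frequencies. Theorem 7.1 shows that the inference depends on the absence of memory. If closeness is measured by total variation and redundancy per word, as in Section 3, then any frequencies of finite entropy and infinite support are compatible with this stability, under arbitrarily weak dependence on the two preceding words. We do not claim that the word frequencies themselves converge in divergence.

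## A The partition function

Formula (6.9) is the variational principle for Gurevich pressure, cf. [12]. We prove it in the form used above, which allows parallel letters and infinite pressure.

**Lemma A.1.** *In the setting of Section 6, (6.9) holds for every $\beta>0$.*

*Proof.* Let $S$ denote the supremum in (6.9), so that $S\ge(1-\beta)H^*>-\infty$.

Suppose $S<\infty$. Apply Lemma 3.1 to the sources of finite cost, with $c(P)=\beta\langle\kappa^*,P\rangle+S$. Testing the resulting code $\kappa$ against $1_w/|w|$ gives $\kappa(w)\le\beta\kappa^*(w)+S|w|$ for each closed path $w$. By Kraft's inequality applied $n$ times,
$$e^{-nS}Z_n(\beta)\le\sum_we^{-\kappa(w)}\le1 .$$
Thus $\Lambda(\beta)\le S$.

Conversely, suppose $\Lambda(\beta)<r<\infty$, and put $\gamma_a=\beta\kappa^*_a+r$. Since $Z_{jn}\ge Z_n^j$, we have $Z_n(\beta)\le e^{n\Lambda(\beta)}$ for every $n$. Let $u(x)$ be the sum of $e^{-\gamma(w)}$ over all paths from $x$ to $v$, including the empty path when $x=v$. Then $u(v)<\infty$, and strong connectedness gives $0<u(x)<\infty$ for all $x$. Moreover,
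$$\sum_{a\in\mathbb A_x}e^{-\gamma_a}u(t(a))\le u(x).$$
Hence $\kappa_a=\gamma_a+\log u(s(a))-\log u(t(a))$ defines a code, and it has the same sum as $\gamma$ along every cycle. By Lemma 2.1, each source of finite cost satisfies
$$H(P)\le\langle\kappa,P\rangle=\beta\langle\kappa^*,P\rangle+r .$$
So $S\le r$, and letting $r$ decrease to $\Lambda(\beta)$ finishes the proof. □
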